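# A Code Length Hierarchy for Learning Mixtures of Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Livni (COLT 2018) asked whether over-complete mixtures of Gaussians can be learned efficiently in the worst-case, compression-based sense. We show that they can. For every distribution on the unit ball of $\mathbb R^d$, a learner running in time $\mathrm{poly}(k,d,1/\varepsilon)$ matches the best $k$ centers up to error $\varepsilon$, using $O(\varepsilon^{-1}\log(k/\varepsilon))$ bits per point. This is the first level of a hierarchy in which time $(k/\varepsilon)^{O(j)}\mathrm{poly}(d)$ shortens the code by a factor $j$. We obtain a similar polynomial-time result for dictionary learning. We also show that the dependence on $1/\varepsilon$ cannot be made polylogarithmic: under the randomized Exponential Time Hypothesis, no efficient learner achieves length $k^{0.99}\,\mathrm{polylog}(d/\varepsilon)$.

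**Keywords:** Unsupervised learning, Improper learning, Mixtures of Gaussians, Certificate length, Dictionary learning.

## 1. Introduction

Improper learning is a standard way around computational hardness: the learner competes with a class of models without having to output one. Hazan and Ma [1] brought this idea to unsupervised learning. Their learner outputs an encoder and a decoder, and is judged by code length and reconstruction error on an arbitrary distribution.

For a mixture with $k$ components, the natural code names the nearest mean and takes $\log k$ bits. Finding the best means is the $k$-means problem, which is NP-hard to approximate within some constant factor [2]. Principal component analysis (PCA) is an efficient improper substitute, but it stores $k$ coordinates per point and so is useless when $k>d$. Hazan and Livni [3] asked for an efficient learner in this over-complete case.

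In this work, we approach their question through the trade-off between certificate length and running time studied by Kaptein [4]. That trade-off rests on the fact that $b$ certificate bits can be replaced by a search over $2^b$ candidates. We regard a codeword as a certificate that a point can be reconstructed well. A good center is the average of about $1/\varepsilon$ data points, and the indices of these points can be paid for in two ways:

- The learner can enumerate them, which costs time.
- The encoder can write them in the certificate, which costs bits.

Theorem 4.1 and Corollary 4.3 show that enumerating $j$ indices at a time gives code length

$$b=O\!\left(\frac{\log(k/\varepsilon)}{\varepsilon j}\right).$$

We develop this in three directions:

- **Over-complete Mixtures.** Taking $j=1$ answers the question of [3] affirmatively. The length is independent of $d$, and is optimal up to a constant factor for fixed small $\varepsilon$.
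- **Other Natural Problems.** Length logarithmic in $k$ is also achievable in polynomial time for unsquared distance and for dictionaries with $k$ atoms.
- **A Conditional Separation.** A stricter reading of the question asks for length polylogarithmic in $1/\varepsilon$ as well. Under the randomized Exponential Time Hypothesis the answer is then negative, and the linear dependence of PCA on $k$ is essentially optimal.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the trade-off. Section 5 contains the applications and the lower bound, and Section 6 lists what remains open.

## 2. Related Work

Most algorithms for Gaussian mixtures assume that the data come from a mixture, and either require separation [5] or take time exponential in $k$ [6]. The compression schemes of Ashtiani et al. [7] describe a density rather than a data point, and bound sample complexity rather than time. We make no generative assumption.

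For $k$-means, Inaba, Katoh and Imai [8] observed that the mean of $1/\varepsilon$ random points of a cluster is a $(1+\varepsilon)$-approximate center in expectation. Bicriteria algorithms [9] approach the optimal cost by opening extra centers, but the exponent of their running time grows with $1/\varepsilon$. We use the observation of [8], Maurey's sampling argument [10], and a relaxation in the style of Lin and Vitter [11]. Sparse convex combinations of data points also appear in [12], without a comparison to the $k$-means optimum. Our learner has a fixed exponent because it never lists its centers.

For dictionaries with $k$ atoms, Hazan and Ma [1] gave a sum-of-squares learner whose code length grows like $k^{1/p}$ and whose time exponent grows with $p$. We obtain $\log k$ in fixed polynomial time, with a worse polynomial dependence on the remaining parameters. Our algorithm is a form of multi-stage vector quantization [13], analyzed as a Frank–Wolfe method [14].

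Blanc et al. [15] used certificate enumeration to trade time against samples in PAC learning, whereas our resource is code length. Our lower bound starts from the hardness of optimizing over product states [16, 17]. Barak et al. [18] first connected that problem to the fourth moments of a distribution. We need to control moments of very high order, and do so with a contraction argument in the spirit of Nualart and Peccati [19].

## 3. Preliminaries

### 3.1 Defining Codes and Learners

We formalize the question of [3] in the framework of [1], using squared error. Unsquared error is treated in Section 5.2.

**Definition 3.1 (Code).** A *code of length $b$* is a pair of maps $\mathrm{Enc}:\mathbb R^d\to\{0,1\}^b$ and $\mathrm{Dec}:\{0,1\}^b\to\mathbb R^d$. Its *error* on a distribution $D$ is $\mathbb E_{x\sim D}\|x-\mathrm{Dec}(\mathrm{Enc}(x))\|^2$.

**Definition 3.2 (Benchmark).** Let $\mathrm{OPT}_k(D)=\min_{|C|\le k}\mathbb E_{x\sim D}\,\mathrm{dist}(x,C)^2$. A finite list of points is identified with the uniform distribution on it.

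**Definition 3.3 (Learner).** A *learner of length $b(k,d,\varepsilon)$* receives $k\ge2$, $\varepsilon\in(0,1/2]$, and samples from an arbitrary distribution $D$ on the unit ball of $\mathbb R^d$. It outputs circuits for a code of at most that length. With probability at least $2/3$, the error must be at most $\mathrm{OPT}_k(D)+\varepsilon$. The learner is *efficient* if it runs in time $\mathrm{poly}(k,d,1/\varepsilon)$.

Input points are rational, and we suppress polynomial dependence on their bit length.

### 3.2 Additional notation

Logarithms are binary. Let $\lambda$ be a probability vector on a finite list $B$ of vectors. Write $\mu_\lambda$ for its mean and $v_\lambda=\sum_{a\in B}\lambda_a\|a-\mu_\lambda\|^2$ for its variance. For $\theta\in[0,1]$, put

$$F_\theta(x,\lambda)=\|x-\mu_\lambda\|^2+\theta v_\lambda=(1-\theta)\|x-\mu_\lambda\|^2+\theta\sum_{a\in B}\lambda_a\|x-a\|^2 .$$

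The second expression shows that $F_\theta$ is a convex quadratic function of $\lambda$.

### 3.3 Results used

- **(T1)** Convex quadratic programs with rational data can be solved exactly in polynomial time [20].
- **(T2)** For an absolute constant $\kappa$, one can find in polynomial time at most $k$ points of a list $X$ whose cost as centers is at most $\kappa\,\mathrm{OPT}_k(X)$ [21]. (Moving arbitrary centers to their nearest data points loses a factor of at most 4.)
- **(T3)** A real polynomial $P$ of degree at most $q$ in independent Gaussians satisfies $\|P\|_p\le(p-1)^{q/2}\|P\|_2$ for $p\ge2$ [22].
- **(T4)** Given a 3-CNF with $m$ clauses and an integer $1\le\ell\le m$, there is a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^n\otimes\mathbb C^n$, with $1\le\log n\le \ell\sqrt m\,\mathrm{polylog}(m)$, that has the following properties [17, building on 16].
  - If the formula is satisfiable, then $M(u\otimes v)=u\otimes v$ for some unit vectors $u,v$.
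  - Otherwise, $\langle u\otimes v,M(u\otimes v)\rangle\le2^{-\ell}$ for all unit vectors $u,v$.
  - The entries of $M$ can be computed to $t$ bits in time $\mathrm{poly}(n,m,t)$.

The *randomized Exponential Time Hypothesis* (ETH) says that 3-SAT with $m$ clauses has no bounded-error algorithm running in time $2^{o(m)}$ [23]. Only Section 5.3 uses ETH, (T3) and (T4).

### 3.4 Fundamental Relationships

Running the decoder on all $2^b$ certificates gives a set of $2^b$ centers whose cost is at most the error of the code. This is the passage from verifiers to solvers used in [4].

One consequence is that $b\ge\log k-1$ is necessary when $\varepsilon\le1/8$. Take $k$ points of the unit ball at mutual distance at least 1, which is possible in dimension $O(\log k)$. Then $\mathrm{OPT}_k=0$, while any $2^b$ centers cost at least $(1-2^b/k)/4$.

## 4. The Code Length Trade-Off

We first treat finite data sets. Here the guarantee is multiplicative, and the points need not be bounded.

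**Theorem 4.1 (Code Length Trade-off Theorem).** *Let $X$ be a list of $n$ points in $\mathbb Q^d$, let $\varepsilon\in(0,1/2]$, and let $1\le j\le1/\varepsilon$ be an integer. In randomized time $\mathrm{poly}(n^j,d,k,1/\varepsilon)$ one can construct a code of length*

$$O\!\left(\frac{\log(k/\varepsilon)}{\varepsilon j}\right)$$

*whose error on $X$ is at most $(1+\varepsilon)\mathrm{OPT}_k(X)$ with probability at least $0.99$. Encoding and decoding take time $\mathrm{poly}(d,k,1/\varepsilon)$.*

In particular, $k$-means has a fully polynomial improper approximation scheme.

**Proof.** Put $s=\lceil8/(\varepsilon j)\rceil$ and $\mathrm{OPT}=\mathrm{OPT}_k(X)$. We construct a list $B$ of $O(k/\varepsilon)$ vectors, each the average of $j$ points of $X$, with repetitions allowed. A certificate names $s$ members of $B$, and the decoder returns their average. This gives the claimed length. Define

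$$\Phi_B(x)=\min_\lambda F_{1/s}(x,\lambda),$$

where $\lambda$ ranges over probability vectors on $B$.

*Step 1: the encoder achieves error $\Phi_B(x)$ on every $x$.* Compute a minimizer $\lambda$ by (T1). The average of $s$ independent draws from $\lambda$ has expected squared distance $\|x-\mu_\lambda\|^2+v_\lambda/s=\Phi_B(x)$ from $x$. Given the first $i$ draws $a_1,\dots,a_i$, the conditional expectation is

$$\Big\|x-\frac{a_1+\dots+a_i+(s-i)\mu_\lambda}{s}\Big\|^2+\frac{(s-i)v_\lambda}{s^2}.$$

The encoder chooses $a_1,\dots,a_s$ in turn so that this quantity never increases. It remains to find $B$ for which $\Phi_B$ is small on average.

*Step 2: enumeration.* Let $\mathcal A$ list the averages of all $n^j$ ordered $j$-tuples from $X$. Use (T1) to solve the following program over probability vectors $\pi$ and $(\lambda^x)_{x\in X}$ on $\mathcal A$:

$$\text{minimize }\ \frac1n\sum_{x\in X}F_{2/s}(x,\lambda^x)\qquad\text{subject to }\ \lambda^x_a\le k\pi_a\ \text{ for all }x,a. \tag{1}$$

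To bound its value, take an optimal partition of $X$ into at most $k$ clusters. Let $\lambda^x$ be uniform on the tuples from the cluster of $x$, and let $\pi$ be the average of these at most $k$ distributions. This solution is feasible. The mean of $\lambda^x$ is the centroid of the cluster, and its variance is the variance of the cluster divided by $j$. The value of (1) is therefore at most

$$\Big(1+\frac2{js}\Big)\mathrm{OPT}\le(1+\varepsilon/4)\,\mathrm{OPT}.$$

*Step 3: shortening the list.* From now on, $\pi$ and $\lambda^x$ denote the computed solution. Let $B_0$ be the centers given by (T2), and put $L=\lceil\max\{2s,16\kappa/\varepsilon\}\rceil=O(1/\varepsilon)$. Let $B$ consist of $B_0$ together with $kL$ independent draws from $\pi$.

Fix $x\in X$. For the analysis only, mark each draw $a$ with probability $\lambda^x_a/(k\pi_a)$. Each draw is then marked with probability $1/k$. Conditional on which draws are marked, the marked values are independent with law $\lambda^x$. The number of marks has mean $L$ and variance at most $L$. By Chebyshev's inequality, it is below $s$ with probability at most $4/L\le\varepsilon/(4\kappa)$. In that case we use the bound $\Phi_B(x)\le\mathrm{dist}(x,B_0)^2$.

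Otherwise, let $\lambda'$ be uniform on the first $s$ marked draws. Then

$$\mathbb E\|x-\mu_{\lambda'}\|^2=\|x-\mu_{\lambda^x}\|^2+v_{\lambda^x}/s\qquad\text{and}\qquad\mathbb E\,v_{\lambda'}\le v_{\lambda^x}.$$

Hence $\mathbb E\,F_{1/s}(x,\lambda')\le F_{2/s}(x,\lambda^x)$. Combining the two cases and averaging over $x$ gives

$$\mathbb E\Big[\frac1n\sum_{x\in X}\Phi_B(x)\Big]\le(1+\varepsilon/4)\mathrm{OPT}+\frac{\varepsilon}{4\kappa}\,\kappa\,\mathrm{OPT}=(1+\varepsilon/2)\mathrm{OPT}.$$

By Markov's inequality, the average of $\Phi_B$ is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/4$. This average is computable by (T1), so we repeat Step 3 $O(1/\varepsilon)$ times and keep the best list. ∎

**Remark 4.2.** The decoder implicitly describes up to $|B|^s$ centers. The encoder does not look for the nearest one. It only has to match a convex relaxation, and that relaxation already competes with $k$ centers.

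**Corollary 4.3 (Learning Over-complete Mixtures).** *For every integer $1\le j\le1/\varepsilon$, there is a learner of length $O(\log(k/\varepsilon)/(\varepsilon j))$ that uses $\tilde O(k/\varepsilon^4)$ samples and time $(k/\varepsilon)^{O(j)}\mathrm{poly}(d)$. In particular, there is an efficient learner of length $O(\varepsilon^{-1}\log(k/\varepsilon))$.*

**Proof.** Apply Theorem 4.1 with accuracy $\varepsilon/4$ to a sample $X$ of size $n$. Since $\mathrm{OPT}_k(X)\le1$, with probability $0.99$ the sample average of $\Phi_B$ is at most $\mathrm{OPT}_k(X)+\varepsilon/4$. Hoeffding's inequality, applied to optimal centers for $D$, gives $\mathrm{OPT}_k(X)\le\mathrm{OPT}_k(D)+\varepsilon/4$ with probability $0.99$.

The list $B$ is determined by a sequence of $t=O(jk/\varepsilon)=O(k/\varepsilon^2)$ sample indices. For each fixed sequence, the other sample points are independent of $B$, and $\Phi_B$ takes values in $[0,4]$ on the unit ball. Apply Hoeffding's inequality and a union bound over the $n^t$ sequences. With probability $0.99$,

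$$\mathbb E_{x\sim D}\Phi_B(x)\le\frac1n\sum_{x\in X}\Phi_B(x)+O\Big(\sqrt{\frac{t\log n}{n}}\Big).$$

A suitable $n=\tilde O(k/\varepsilon^4)$ makes the last term at most $\varepsilon/2$. By Step 1, the error of the code is at most $\mathbb E_D\Phi_B$. ∎

## 5. Applications and further examples

### 5.1 Code Length as a Computational Resource

Table 1 compares the levels of the hierarchy with PCA. The latter is a valid learner because any $k$ centers lie in a $k$-dimensional subspace.

| Method | Training time | Bits per point |
|---|---|---|
| PCA with rounding | $\mathrm{poly}(k,d,1/\varepsilon)$ | $O(k\log(k/\varepsilon))$ |
| Level $1$ | $\mathrm{poly}(k,d,1/\varepsilon)$ | $O(\varepsilon^{-1}\log(k/\varepsilon))$ |
| Level $j$ | $(k/\varepsilon)^{O(j)}\mathrm{poly}(d)$ | $O((\varepsilon j)^{-1}\log(k/\varepsilon))$ |
| Level $\lfloor1/\varepsilon\rfloor$ | $(k/\varepsilon)^{O(1/\varepsilon)}\mathrm{poly}(d)$ | $O(\log(k/\varepsilon))$ |

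*Table 1. Learners with error at most $\mathrm{OPT}_k+\varepsilon$. The last row is the regime of earlier bicriteria algorithms.*

### 5.2 Natural Problems

**Example 5.1 (Gaussian Data).** Let $X$ be drawn from any mixture of $k=d^{10}$ Gaussians. For fixed $\varepsilon$, Theorem 4.1 gives a code of $O(\log d)$ bits in polynomial time. Its error on $X$ is at most $1+\varepsilon$ times that of replacing each point by the nearest true mean. No condition on weights, covariances or separation is needed.

For other losses, optimal centers need not be averages of data points. Sampled gradients can take the place of sampled points.

**Theorem 5.2 (Dictionaries and Convex Losses).** *Let $\beta,R\ge1$ and $\varepsilon\in(0,1/2]$. Suppose that $\ell(x,\cdot)$ is convex and 1-Lipschitz on $\mathbb R^d$, that its gradient is $\beta$-Lipschitz, and that $\ell(x,0)$ is bounded. Using $\mathrm{poly}(k,d,R,\beta,1/\varepsilon)$ samples, arithmetic operations and gradient evaluations, one can construct an efficiently computable code of length*

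$$O\big(\beta R^4\varepsilon^{-3}\log(kR/\varepsilon)\big)$$

*with the following property. For all atoms $a_1,\dots,a_k$ in the unit ball, and every measurable $c(x)=\sum_iy_i(x)a_i$ with $\sum_i|y_i(x)|\le R$,*

$$\mathbb E\,\ell\big(x,\mathrm{Dec}(\mathrm{Enc}(x))\big)\le\mathbb E\,\ell(x,c(x))+\varepsilon .$$

*The expectation on the left includes the training sample.*

**Proof.** Put $\Lambda=R^2/\varepsilon$, $n=\lceil8k\Lambda/\varepsilon\rceil$, $T=\lceil16\beta\Lambda^2/\varepsilon\rceil$ and $f_0=0$. For $t=0,\dots,T-1$:

- Define $g_t(x)=-\nabla\ell(x,f_t(x))$.
- Draw fresh samples $x_1,\dots,x_n$ and store $B_t=\{\pm g_t(x_1),\dots,\pm g_t(x_n)\}$.
- Let $h_t(x)$ maximize $\langle g_t(x),v\rangle$ over $v\in B_t$.
- Set $f_{t+1}=(1-\eta_t)f_t+\eta_t\Lambda h_t$, where $\eta_t=2/(t+2)$.

The certificate lists the indices of $h_0(x),\dots,h_{T-1}(x)$, from which the decoder computes $f_T(x)$. Its length is $T\lceil\log 2n\rceil$.

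Fix $t$ and condition on the earlier samples. Write $g=g_t$ and $\gamma=\mathbb E\langle g(x),c(x)\rangle$. Extend the atoms by their negatives to $a_1,\dots,a_{2k}$. We can attach to $x$ a random label $I\in[2k]$ such that $c(x)=R\,\mathbb E[a_I\mid x]$. Let $p_i=\Pr[I=i]$ and $\mu_i=\mathbb E[g(x)\mid I=i]$. Then $\gamma=R\sum_ip_i\langle\mu_i,a_i\rangle$, so

$$\gamma^2\le R^2\sum_ip_i\|\mu_i\|^2 .$$

Label the fresh samples in the same way. Let $v_i$ be the value of $g$ at the first sample with label $i$, or zero if there is none. Since $B_t$ is symmetric, $\langle g(x),h_t(x)\rangle\ge\langle g(x),v_I\rangle$. Using $\|\mu_i\|\le1$ and $p(1-p)^n\le1/n$, we get

$$\mathbb E\langle g,h_t\rangle\ge\sum_ip_i\big(1-(1-p_i)^n\big)\|\mu_i\|^2\ge\frac{\gamma^2}{R^2}-\frac{2k}n .$$

It follows that $\mathbb E\langle g,\Lambda h_t\rangle\ge\gamma^2/\varepsilon-\varepsilon/4\ge\gamma-\varepsilon/2$.

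Write $\mathcal L(f)=\mathbb E_x\ell(x,f(x))$. Convexity gives $\gamma-\mathbb E\langle g,f_t\rangle\ge\mathcal L(f_t)-\mathcal L(c)$. Smoothness and $\|f_t\|\le\Lambda$ give

$$\mathcal L(f_{t+1})\le\mathcal L(f_t)-\eta_t\,\mathbb E_x\langle g,\Lambda h_t-f_t\rangle+2\beta\Lambda^2\eta_t^2 .$$

So $\Delta_t=\mathbb E\,\mathcal L(f_t)-\mathcal L(c)-\varepsilon/2$ satisfies $\Delta_{t+1}\le(1-\eta_t)\Delta_t+2\beta\Lambda^2\eta_t^2$. Since $\eta_0=1$, induction gives $\Delta_t\le8\beta\Lambda^2/(t+2)$ for all $t\ge1$. Thus $\Delta_T\le\varepsilon/2$. ∎

**Example 5.3 (Unsquared Distance).** The loss $(\|x-f\|^2+\varepsilon^2)^{1/2}$ is within $\varepsilon$ of $\|x-f\|$ and has $\beta=1/\varepsilon$. Taking $R=1$, we compete with the best $k$ medians using $O(\varepsilon^{-4}\log(k/\varepsilon))$ bits.

**Example 5.4 (Dictionary Learning).** Let data and atoms lie in $[-1,1]^d$, and measure error by the mean absolute difference per coordinate. After scaling the vectors by $d^{-1/2}$, this loss is within $\varepsilon$ of

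$$d^{-1/2}\sum_i\big((x_i-f_i)^2+\varepsilon^2/d\big)^{1/2},$$

which is 1-Lipschitz with $\beta=1/\varepsilon$. We therefore compete with every dictionary of $k$ atoms and coefficients of $\ell_1$-norm at most $R$, using $O(R^4\varepsilon^{-4}\log(kR/\varepsilon))$ bits. No incoherence assumption is needed.

### 5.3 A Conditional Separation

Each efficient learner in Table 1 is logarithmic in one of $k$ and $1/\varepsilon$. No efficient learner is polylogarithmic in both.

**Theorem 5.5 (Conditional Code Length Lower Bound).** *Assume randomized ETH.*

1. *For every constant $\eta\in(0,1)$, no efficient learner has length $O\big(k^{1-\eta}\,2^{(\log(d/\varepsilon))^{1/7}}\big)$.*
2. *No efficient learner has length $O\big(2^{(\log(kd/\varepsilon))^{1/7}}\big)$, even if it is only required to work when $k>d$.*

From a formula we build a random vector. If the formula is satisfiable, the vector has hidden heavy-tailed directions, which few centers can exploit. Otherwise, its moments in every direction obey Gaussian bounds up to very high order. We measure the quality of a finite set $C$ of centers by

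$$\mathrm{gain}_x(C)=\mathbb E\big[\|x\|^2-\mathrm{dist}(x,C\cup\{0\})^2\big].$$

**Definition 5.6 (Hard Distribution).** Fix a formula and integers $a\ge2$ and $K\ge1$. Let $M$ be given by (T4) with $\ell=4a^2$, and put $\delta=2^{-4a^2}$.

Let $\mathcal P=\mathbb C^n\otimes\mathbb C^n$, and call its factors the left and right registers. On $\mathcal P^{\otimes a}$ define $\mathbf M=I\otimes M^{\otimes(a-1)}\otimes I$. Thus the $r$-th copy of $M$ acts on the right register of the $r$-th copy of $\mathcal P$ and the left register of the next.

For $i\in[K]$ and $r\in[a]$, let $z_{i,r}\in\mathcal P$ be independent standard complex Gaussian vectors, so that $\mathbb E\,zz^*=I$. Set

$$x=(x_1,\dots,x_K),\qquad x_i=\mathbf M\,(z_{i,1}\otimes\dots\otimes z_{i,a}).$$

We view $x$ as a real vector of dimension $d=2Kn^{2a}$.

**Lemma 5.7 (Satisfiable Formulas).** *If the formula is satisfiable and $a$ is large, there is an integer $h\in[a/7,a]$ such that, for $K=4^h$, some set of $K$ centers has gain at least $K/(100a)$.*

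**Proof.** Take $u,v$ from (T4) and put $w=v\otimes u$. Then $\mathbf M$ fixes $w^{\otimes a}$. Hence $W_i=\langle w^{\otimes a},x_i\rangle=\prod_r\langle w,z_{i,r}\rangle$ is a product of $a$ independent standard complex Gaussians. Such a product $W$ satisfies

$$\mathbb E|W|^2=1,\qquad\mathbb E|W|=(\sqrt\pi/2)^a\le2^{-a/6},\qquad\mathbb E|W|^4=2^a .$$

Values $|W|<2^{a/7+2}$ contribute at most $2^{a/7+2-a/6}=o(1)$ to the second moment. Values $|W|\ge2^a$ contribute at most $2^{-a}$. So for some integer $h\in[a/7,a]$, the range $2^{h+1}\le|W|<2^{h+2}$ contributes at least $1/(2a)$.

Put $t=2^h$ and $K=t^2$. Then $\Pr[|W|\ge2t]\ge1/(32aK)$. The phase of $W$ is uniform and independent of $|W|$, so $\Pr[\mathrm{Re}\,W\ge t]\ge1/(96aK)$. The blocks are independent, so some $i$ has $\mathrm{Re}\,W_i\ge t$ with probability at least $1-e^{-1/(96a)}\ge1/(100a)$.

Let $c_i$ equal $t\,w^{\otimes a}$ in block $i$ and zero elsewhere. Whenever $\mathrm{Re}\,W_i\ge t$, we have $\|x\|^2-\|x-c_i\|^2=2t\,\mathrm{Re}\,W_i-t^2\ge K$. ∎

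**Lemma 5.8 (Unsatisfiable Formulas).** *If the formula is unsatisfiable and $b$ is an integer with $2\le b\le4^a/2$, then every set of at most $2^b$ centers has gain at most $4b$.*

**Proof.** Fix a unit vector $c=(c_1,\dots,c_K)$ and put $A_i=\mathbf Mc_i$. For $S\subseteq[a]$, let $\rho_{i,S}$ be the partial trace of $A_iA_i^*$ onto the copies of $\mathcal P$ indexed by $S$. Its trace is at most $\|c_i\|^2$.

Suppose $\emptyset\ne S\ne[a]$. Then some copy of $M$, say $M_r$, acts on one register in $S$ and one outside $S$. Let $\phi$ and $\psi$ be unit vectors on the two sides of this cut. The reduced state of $\phi\otimes\psi$ on those two registers is a product state, hence a mixture of pure product states. Since $\mathbf M^2\preceq M_r$, (T4) gives $\|\mathbf M(\phi\otimes\psi)\|^2\le\delta$. Therefore

$$\|\rho_{i,S}\|_{\mathrm{op}}=\max_{\phi,\psi}|\langle A_i,\phi\otimes\psi\rangle|^2\le\delta\|c_i\|^2,\qquad\text{and so}\qquad\|\rho_{i,S}\|_F^2\le\delta\|c_i\|^4. \tag{2}$$

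Condition on all $z_{i,r}$ with $r\ge2$. Then $\langle c,x\rangle$ is a centered complex Gaussian with variance

$$V=\sum_i\mathrm{tr}\Big[\rho_{i,\{2,\dots,a\}}\bigotimes_{r\ge2}z_{i,r}z_{i,r}^*\Big]=\sum_i\ \sum_{S\subseteq\{2,\dots,a\}}\mathrm{tr}\Big[\rho_{i,S}\bigotimes_{r\in S}Y_{i,r}\Big],$$

where $Y_{i,r}=z_{i,r}z_{i,r}^*-I$. These matrices are independent, and the entries of each are orthonormal random variables of mean zero. Thus $\mathbb EV\le1$, and (2) gives

$$\mathrm{Var}\,V=\sum_i\ \sum_{\emptyset\ne S\subseteq\{2,\dots,a\}}\|\rho_{i,S}\|_F^2\le2^a\delta .$$

The variable $V$ is a real polynomial of degree at most $2a$ in Gaussians, and $\delta\le(2b)^{-2a}$. By (T3), $\|V\|_b\le1+b^a2^{a/2}\sqrt\delta\le2$. Consequently,

$$\mathbb E|\langle c,x\rangle|^{2b}=b!\;\mathbb EV^b\le(2b)^b .$$

We now sum over all centers in $C$. For a nonzero center $c$ with direction $\hat c=c/\|c\|$, we have $\|x\|^2-\|x-c\|^2\le|\langle\hat c,x\rangle|^2$. By Jensen's inequality,

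$$\mathrm{gain}_x(C)\le\Big(\sum_{0\ne c\in C}\mathbb E|\langle\hat c,x\rangle|^{2b}\Big)^{1/b}\le\big(2^b(2b)^b\big)^{1/b}=4b.\qquad∎$$

**Proof of Theorem 5.5.** Suppose that one of the two learners exists. Given a formula with $m$ clauses, where $m$ is large, put $a=\lceil m^{1/7}\rceil$. We run the following test for each integer $h\in[a/7,a]$.

*Parameters.* Use Definition 5.6 with $K=4^h$, and put $\varepsilon=d^{-8}$. Take $k=K+1$ for part 1 and $k=2d$ for part 2. By (T4),

$$\log d\le a^3\sqrt m\,\mathrm{polylog}(m)=m^{13/14+o(1)} .$$

Hence $(\log(kd/\varepsilon))^{1/7}\le m^{13/98+o(1)}=o(a)$, while $\log K\ge2a/7$. In both parts, the length of the learner is therefore at most $b=\lfloor K/(1600a)\rfloor$. This value of $b$ satisfies the hypothesis of Lemma 5.8.

*Bounded samples.* We have $\|x\|^2\le\sum_i\prod_r\|z_{i,r}\|^2$. Each $\|z_{i,r}\|^2$ has mean $n^2$ and $L_4$-norm at most $3n^2$. So $\mathbb E\|x\|^2\le d$ and $\mathbb E\|x\|^8\le(3^ad)^4\le d^8$. The event $\|x\|>d^4/2$ thus contributes at most $64d^{-16}$ to $\mathbb E\|x\|^2$.

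By truncating and computing with polynomially many bits, we can sample in time $\mathrm{poly}(d,m)$ a rational vector $x'$ with $\|x'\|\le d^4$, coupled to $x$ so that $\mathbb E\|x-x'\|^2\le d^{-2}$. The functions $\|\cdot\|$ and $\mathrm{dist}(\cdot,C\cup\{0\})$ are 1-Lipschitz and bounded by the norm. By Cauchy–Schwarz,

$$|\mathrm{gain}_x(C)-\mathrm{gain}_{x'}(C)|=O(d^{-1/2})\quad\text{uniformly in }C.$$

*The test.* Run the learner on the distribution of $y=x'/d^4$, and define

$$\Gamma=d^8\,\mathbb E\max\big\{0,\ \|y\|^2-\|y-\mathrm{Dec}(\mathrm{Enc}(y))\|^2\big\}.$$

The quantity inside the expectation lies in $[0,1]$. So $\mathrm{poly}(d)$ fresh samples estimate $\Gamma$ within 1, with failure probability at most $1/(100a)$. Accept the formula if the estimate exceeds $K/(200a)$ for some $h$.

If the formula is unsatisfiable, apply Lemma 5.8 to the at most $2^b$ outputs of the decoder, scaled by $d^4$. For every $h$, this gives $\Gamma\le K/(400a)+o(1)$.

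If the formula is satisfiable, take $h$ from Lemma 5.7. Its $K$ centers, together with the origin, are at most $k$ centers. So with probability at least $2/3$,

$$\Gamma\ge d^8\big(\mathbb E\|y\|^2-\mathrm{OPT}_k-\varepsilon\big)\ge K/(100a)-1-o(1).$$

Since $K/a\to\infty$, satisfiable formulas are accepted with probability at least $0.65$, and unsatisfiable ones with probability at most $0.01$. The total time is $2^{m^{13/14+o(1)}}=2^{o(m)}$, which contradicts randomized ETH. ∎

**Remark 5.9 (Scope of the Lower Bound).** The hard distribution is not itself a Gaussian mixture, which the worst-case model permits. The proof also uses the fact that every codeword has at most $b$ bits. It does not address codes that are short only on average.

## 6. Comments

The answer to the question of Hazan and Livni depends on how accuracy is charged. If code length may grow polynomially with $1/\varepsilon$, over-complete mixtures are efficiently learnable with length logarithmic in $k$, and this is unconditional. If only polylogarithmic growth is allowed, then under randomized ETH no efficient learner improves on PCA by a power of $k$.

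Two quantitative questions remain open. First, for efficient learners whose length is logarithmic in $k$, our bounds place the dependence on accuracy between $2^{(\log(1/\varepsilon))^{1/7}}$ and $\tilde O(1/\varepsilon)$. Second, we have not shown that the factor $j$ in Theorem 4.1 is the best return on time $n^{O(j)}$, so the hierarchy is not known to be strict level by level.

Our guarantees concern reconstruction error. They do not yield the parameters or the density of a mixture.
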